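\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tow}{tow}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Only One Extension of the Physarum Dynamics\\ to Semi-Definite Programs Is Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directed Physarum dynamics, a model of a slime mold, solves positive linear programs. Gao, Kamkari, Karrenbauer, Mehlhorn and Sharifi extended it to positive semi-definite programs (SDPs), conjectured that their extension converges, and asked for conductances with better properties. We determine which extensions are efficient. Theirs has no elementary time bound. On an SDP with $n\times n$ matrices and $O(\log n)$-bit entries, started as in the conjecture, it misses the optimum by any prescribed constant factor for a time that is a tower of exponentials of height $\Omega(n)$. We then consider all conductances that extend the linear one and respect changes of basis, direct sums and changes of units. Exactly one of them, given by the logarithmic mean, converges in polynomial time. Every other one needs time $2^{\Omega(n^{1/4})}$ for a constant-factor approximation, even when the cost matrix is the identity and the dynamic starts at the identity, which is feasible. On all these instances the logarithmic conductance gets within a factor $1+\varepsilon$ in time $O(\varepsilon^{-1}\log n)$.
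\end{abstract}

\section{Introduction}

The slime mold Physarum polycephalum finds short paths through a maze \cite{NYT}. Tero, Kobayashi and Nakagaki \cite{TKN} modeled it as an electrical network whose conductances adapt to the current. The directed form of the model applies to any linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$ with $c>0$ \cite{JZ,SV}. It reads
\[
\dot x=GA^Tp-x,\qquad AGA^Tp=b,\qquad G=\operatorname{diag}(x_i/c_i).
\]
Straszak and Vishnoi \cite{SV} proved that it converges to an optimum and that its feasible trajectories are entropic central paths. Such a path gets within a factor $1+\varepsilon$ of the optimum in a time that is linear in $1/\varepsilon$ and logarithmic in the quality of the start.

\paragraph{Positive SDP} A positive SDP is a problem
\begin{equation}\label{eq:sdp}
\opt=\min\{\tr(CX):\ \tr(A_\ell X)=b_\ell\ \text{for all }\ell,\ X\succeq0\}
\end{equation}
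with symmetric $n\times n$ data and $C\succ0$. Gao et al.\ \cite{GKKMS} carried the dynamic over to \eqref{eq:sdp}. Since matrices do not commute, the \textbf{conductance} $x/c$ has many matrix versions. Their \emph{first ansatz} is $G=\frac12(C^{-1}\otimes X+X\otimes C^{-1})$. They proved that it is sound, meaning that $X(t)$ stays positive definite, when $C^{-1}$ is feasible. Supported by experiments, they conjectured that it converges to the optimum whenever $X(0)\succ F$ for some feasible $F$ \cite[Conjecture 4.10]{GKKMS}. Their \emph{second ansatz} $X\otimes X$ provably converges. On diagonal matrices, however, it is the affine scaling flow and no longer the Physarum dynamic.

For the dynamic to be a solver, it must also get close in reasonable time. We ask whether the first ansatz does, and which other extensions of the LP dynamic do.

\paragraph{Related Work} Gradient flows of linear functions in Hessian metrics follow central paths \cite{ABB}. The central path of the von Neumann entropy is studied in \cite{PST,Lin}, and our upper bound is an instance of these known ideas. Metrics built from means of eigenvalues appear in \cite{HP}. The logarithmic mean gives the Bogoliubov--Kubo--Mori metric, which is singled out in information geometry by a duality property \cite{GS}. That characterization says nothing about running time.

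The closest lower bounds come from online learning. Barakat et al.\ \cite{BKPPV} force linear regret in a non-Hessian metric by steering the iterate around a loop of nonzero circulation; see also \cite{SFJ}. We use this idea in section~\ref{sec:other}. In their setting an adversary changes the objective in every round. Here the objective is fixed and linear, so an instance of polynomial size has to produce exponentially many loops by itself. Central paths with exponentially many turns were constructed for the logarithmic barrier in \cite{ABGJ}. Chains of saddle points with exponential total delay were constructed for nonconvex functions in \cite{Du}. Non-commuting data is also known to change the limit of factorized gradient flows \cite{LLL}.

\paragraph{Our contribution} We show that the convergence time of the first ansatz is non-elementary in the setting of the conjecture. We then classify the natural extensions of the LP dynamic: one keeps the LP time bound, and all the others are exponentially slow. The conjecture itself concerns $t\to\infty$, and our results do not contradict it.

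\paragraph{Organization of the paper} Section~\ref{sec:overview} states the results, and section~\ref{sec:recipe} describes the admissible conductances. Section~\ref{sec:first} proves the tower bound. Section~\ref{sec:log} analyzes the logarithmic conductance, and section~\ref{sec:other} rules out all others. Section~\ref{sec:alg} discusses algorithms.

\section{Overview}\label{sec:overview}

Write $\ip AB=\tr(AB)$, $\cA X=(\ip{A_\ell}X)_\ell$ and $\cA^Tp=\sum_\ell p_\ell A_\ell$. We assume that \eqref{eq:sdp} is feasible, that $b\neq0$, and that the $A_\ell$ are linearly independent.

\paragraph{Admissible conductances} A conductance assigns to all $C,X\succ0$ of equal size a positive definite operator $G=G_{C,X}$ on symmetric matrices, locally Lipschitz in $X$. Its Physarum dynamic is
\begin{equation}\label{eq:dyn}
\dot X=Q-X,\qquad Q=G[P],\qquad P=\cA^Tp,\qquad\text{where $p$ solves }\cA Q=b.
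\end{equation}
We call $G$ \textbf{admissible} if it has the following properties.
\begin{enumerate}
\item[(G1)] \emph{Change of basis.} $G_{T^{-T}CT^{-1},\,TXT^T}[T^{-T}HT^{-1}]=T\,G_{C,X}[H]\,T^T$ for invertible $T$.
\item[(G2)] \emph{Direct sums.} If $C,X,H$ are block diagonal with the same blocks, then $G_{C,X}[H]$ is computed block by block. On a $1\times1$ block, $G_{c,x}=x/c$.
\item[(G3)] \emph{Change of units.} $G_{C,\eta X}=\eta\,G_{C,X}$ for $\eta>0$.
\end{enumerate}
We measure a start $X_0\succ0$ by
\[
K=\max\Big\{e,\ \frac{\tr(CX_0)}{\opt},\ \frac{\opt}{\lambda_{\min}(C^{1/2}X_0C^{1/2})}\Big\}.
\]

\paragraph{First Ansatz} The first ansatz is admissible. Let $\tow(0)=1$ and $\tow(k)=2^{\tow(k-1)}$.

\begin{theorem}[Informal]\label{thm:i1}
For every constant $R$ there are positive SDPs of size $n=4N+2$, and starts that dominate a feasible point, all with $O(\log n)$-bit entries, on which the first ansatz has cost at least $R\cdot\opt$ until time $\tow(N)$.
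\end{theorem}

\paragraph{Logarithmic Ansatz} Let $M_s=C^{-1/2}(C^{1/2}XC^{1/2})^sC^{-1/2}$ be the weighted geometric mean of $M_0=C^{-1}$ and $M_1=X$. The \emph{logarithmic ansatz} is the admissible conductance
\[
G^{\log}=\int_0^1M_s\otimes M_{1-s}\,ds .
\]
The first ansatz is the trapezoid rule for this integral.

\begin{theorem}[Informal]\label{thm:i2}
From every start $X_0\succ0$, the logarithmic ansatz is sound, and its cost is at most $(1+\varepsilon)\opt$ after time $O(\varepsilon^{-1}\ln K)$.
\end{theorem}

\paragraph{All other conductances} The instances of Theorem~\ref{thm:i1} have no strictly feasible point. The next bound holds even if $C^{-1}$ is feasible and is the start, which is the situation created by the augmentation in \cite{GKKMS}.

\begin{theorem}[Informal]\label{thm:i3}
For every admissible $G\ne G^{\log}$ and every constant $R$ there are positive SDPs of polynomial encoding length, with $C=I$ and feasible start $I$, on which the cost is at least $R\cdot\opt$ until time $2^{\Omega(n^{1/4})}$.
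\end{theorem}

The formal versions are Theorems~\ref{thm:tower}, \ref{thm:log} and \ref{thm:other}. Both lower bounds have $K=n^{O(1)}$. Hence \emph{an admissible dynamic converges in time polynomial in the encoding length, $\ln K$ and $1/\varepsilon$ if and only if it is the logarithmic ansatz.}

\section{Admissible Conductances}\label{sec:recipe}

By (G1) with $T=C^{1/2}$ we may assume $C=I$. We do so from now on and write $G_X$.

\begin{lemma}\label{lem:mean}
For admissible $G$ there is a positive, symmetric, locally Lipschitz function $m$, homogeneous of degree one, with the following property. In an orthonormal eigenbasis of $X$, the operator $G_X$ multiplies the entry $(i,i)$ by $\lambda_i$ and the entry $(i,j)$, $i\ne j$, by $m(\lambda_i,\lambda_j)$.
\end{lemma}

\begin{proof}
By (G1) we may take $X$ diagonal, and then $G_X$ commutes with conjugation by diagonal sign matrices. The joint eigenspaces of these conjugations are the space of diagonal matrices and the lines spanned by $e_ie_j^T+e_je_i^T$. On the former, (G2) gives $G_X[H]=XH$. On each line $G_X$ is a positive scalar. By permuting coordinates and using (G2), this scalar is a symmetric function of $\lambda_i,\lambda_j$ alone. Homogeneity is (G3).
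\end{proof}

The first ansatz has $m(x,y)=(x+y)/2$. The logarithmic ansatz has $m_{\log}(x,y)=(x-y)/(\ln x-\ln y)$, so $(G^{\log}_X)^{-1}$ is the derivative $D\ln(X)$ of the matrix logarithm. In all cases $G_X[I]=X$. Thus on feasible points \eqref{eq:dyn} is the general recipe of \cite{GKKMS}.

We use two more facts. First, \eqref{eq:dyn} gives
\begin{equation}\label{eq:res}
\cA X(t)-b=e^{-t}(\cA X_0-b).
\end{equation}
Second, if $X_0$ and the $A_\ell$ are block diagonal, then so is $X(t)$, by (G2) and uniqueness of solutions.

\section{First Ansatz}\label{sec:first}

In this section $Q=\frac12(PX+XP)$. The integer $N$ is large, and implied constants depend only on $R$.

\begin{theorem}\label{thm:tower}
Fix an integer $R\ge2$. For all large $N$ there are a positive SDP with $n=4N+2$ and $C=I$, a feasible point $F$, and a positive definite $X_0\succeq F$, all with rational entries of $O(\log n)$ bits, such that the following holds. For every $\eta\ge1$, the first ansatz started at $\eta X_0$ exists on $[0,\tow(N)]$ and satisfies $\tr X(t)\ge R\cdot\opt$ there.
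\end{theorem}

For $\eta>1$ we have $\eta X_0\succ F$, as the conjecture requires. It suffices to treat $\eta=1$. Indeed, \eqref{eq:dyn} says $d(e^tX)/d(e^t)=Q$, and $Q$ does not change when $X$ is scaled. So if $e^{t'}-1=\eta(e^t-1)$, the trajectory from $\eta X_0$ is $X'(t')=\eta e^{t-t'}X(t)$. Here $t'\ge t$ and $X'(t')\succeq X(t)$.

\subsection{The Instance}

Put $a=6R+1$, $M=N^6$ and $\theta=N^{-5}$. The diagonal blocks of $X$ are two scalars $r,w$ and, for $k=1,\dots,N$, two scalars $x_k,z_k$ and a matrix $Y_k=\left(\begin{smallmatrix}y_k&v_k\\v_k&\lambda_k\end{smallmatrix}\right)$. The constraints are
\begin{align}
\lambda_k=0,\qquad y_k-x_k-z_k&=0,\label{eq:c1}\\
x_k-z_k+2v_k+w/N&=k,\label{eq:c2}\\
r+aw-\textstyle\sum_k(x_k+z_k)&=M.\label{eq:c3}
\end{align}
Let $F$ be the diagonal feasible point with $w=1$ and all $z_k=\theta^{10}$. Let $X_0$ arise from $F$ by adding $\theta^2I$ to each $Y_k$.

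The feasible point with $r=x_k=0$ and $z_k=w/N-k$ has $w\le M/(a-1)$ and cost at most $3w$. Together with \eqref{eq:c3} this gives
\begin{equation}\label{eq:opt1}
M/a\le\opt\le M/(2R).
\end{equation}
So to lower the cost substantially, the position $w/N$ must move past $1,2,\dots,N$. Passing $k$ means trading $x_k$ for $z_k$.

By \eqref{eq:res}, the trajectory satisfies \eqref{eq:c2} and \eqref{eq:c3} exactly, while
\[
\lambda_k=\lambda:=\theta^2e^{-t},\qquad y_k=\lambda+x_k+z_k .
\]
A hat denotes division by $\lambda$. The \emph{rate} of a diagonal entry is $\ddt\ln\hat X_{ii}=Q_{ii}/X_{ii}$. Let $q_k,\pi_k,p_0$ be the multipliers of the second constraint in \eqref{eq:c1}, of \eqref{eq:c2} and of \eqref{eq:c3}. Put $\rho_k=v_k/\sqrt{y_k\lambda}\in(-1,1)$. The rates of $r$ and $w$ are $p_0$ and $ap_0+\frac1N\sum_k\pi_k$, and
\begin{equation}\label{eq:rates}
\ddt\ln\hat x_k=\pi_k-q_k-p_0,\qquad
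\ddt\ln\hat z_k=-\pi_k-q_k-p_0,\qquad
\ddt\ln\hat y_k=q_k+\frac{\pi_k\rho_k}{\sqrt{\hat y_k}} .
\end{equation}
The rate of $\lambda_k$ is zero, so the block of $P$ at $Y_k$ is $\left(\begin{smallmatrix}q_k&\pi_k\\ \pi_k&-\pi_k\hat v_k\end{smallmatrix}\right)$. Hence $2\ddt\hat v_k=(q_k-\pi_k\hat v_k)\hat v_k+\pi_k(\hat y_k+1)$. For $h_k=\operatorname{artanh}\rho_k$ this and \eqref{eq:rates} give
\begin{equation}\label{eq:h}
\dot h_k=\pi_k\,g(\hat y_k),\qquad g(y)=\frac{y+1}{2\sqrt y}.
\end{equation}

Equation \eqref{eq:h} causes the delay. While $x_k$ is large, $h_k$ grows like $e^{t/2}$. When the position reaches $k$, the factor $g$ drops to about $1$, so $h_k$ can shrink only linearly in $t$. We will see that $z_k$ cannot grow until $h_k$ is used up. Each step of the position therefore exponentiates the elapsed time.

\subsection{Soundness on the Instance}

Let $T^*$ be the supremum of the times up to which the solution exists, $z_N\le1$, and $x_kz_ky_k^2\le1$ for all $k$.

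\begin{lemma}\label{lem:mult}
For $t<T^*$ we have $|v_k|\le\theta\sqrt{2N}$, $r=M+O(N^2)$, $p_0=1+O(1/N)$ and $\pi_k,q_k=O(N^4)$. If $T^*<\infty$, then the solution extends beyond $T^*$ and $z_N(T^*)=1$.
\end{lemma}

\begin{proof}
We have $|v_k|\le\theta\sqrt{y_k}$ and $\min(x_k,z_k)\le1$. In particular $2|v_N|\le1+x_N$, so \eqref{eq:c2} gives $w/N\le N+2$. Then \eqref{eq:c2} gives $y_k\le N+5+2\theta\sqrt{y_k}$, whence $y_k\le2N$. The bounds on $v_k$ and $r$ follow.

Let $E=\tr(PXP)=\ip PQ=Mp_0+\sum_kk\pi_k$. By Cauchy--Schwarz, $|Q_{ii}|\le\sqrt{X_{ii}E}$. So every rate is at most $\sqrt{E/X_{ii}}$ in absolute value, and $|p_0|\le\sqrt{2E/M}$.

Suppose $|k-w/N|\ge\frac12$. Then $y_k$ and one of $x_k,z_k$ are at least $\frac13$. Their rates add up to $\pi_k(\pm1+O(\theta))-p_0$, so $\pi_k=O(\sqrt E)$. At most one index $k$ is not covered by this case. If there is one, then $w\ge N/2$, and the rate of $w$ gives $\pi_k=O(N\sqrt E)$.

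Therefore $E\le\sqrt{2ME}+O(N^2\sqrt E)$. This yields $\sqrt E=O(N^3)$ and $\pi_k=O(N^4)$. The matrix $Q$ satisfies \eqref{eq:c3}, so $rp_0=M+O(N^{3/2}\sqrt E)$ and $p_0=1+O(1/N)$. It also satisfies \eqref{eq:c1}, which reads
\[
q_k(y_k+x_k+z_k)=\pi_k(x_k-z_k-v_k)-p_0(x_k+z_k).
\]
Since $|v_k|\le y_k$, we get $|q_k|\le|\pi_k|+|p_0|$.

If $T^*<\infty$, then $X$ and $P$ are bounded on $[0,T^*)$. As $\ddt\ln\det X=\tr P-n$, the solution stays in a compact subset of the open cone, so it extends. Finally,
\[
\ddt\ln(x_kz_ky_k^2)=2\pi_kv_k/y_k-2p_0-4 .
\]
If the product is at least $\frac12$, then $y_k\ge1$ and the right side is negative. So the product stays below $\frac12$, and only the condition on $z_N$ can become tight.
\end{proof}

\subsection{Convergence Time of the First Ansatz}

Call a time $t<T^*$ \emph{good for $k$} if $\hat z_k\le\theta$ and at least one of $x_k\ge\frac12$ and $h_k\ge\ln(1/\theta)$ holds. Define
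\[
\phi(x)=\frac{1+x/(1+x)}{1+(1+x)^{-1/2}} .
\]
Then $\frac12\le\phi\le2$ and $2\phi(x)\le(1+x)^{3/2}$, so $0\le2\phi(x)-1\le3\min(1,x)$.

\begin{lemma}\label{lem:gadget}
Suppose that all times in $[0,t]$ are good for $k$, and let $\ell_k=\ln\hat x_k$. Then at time $t$:
\begin{enumerate}
\item $\frac25\le\pi_k-\phi(\hat x_k)\dot\ell_k\le\frac32$;
\item $\hat z_k\le\theta/2$;
\item $h_k\ge\frac16\int_0^t\sqrt{\hat x_k}-O\big(\sqrt{\hat x_k(0)}+N^4t\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $k$. By Lemma~\ref{lem:mult} the rates \eqref{eq:rates} are $O(N^4)$, and $\theta N^4=1/N$. At a good time,
\[
\rho/\sqrt{\hat y}=(1+\hat x)^{-1/2}+O(\theta).
\]
Indeed, either both terms are $O(\theta)$, or $1-\rho\le2\theta^2$. Also $\hat y=1+\hat x+\hat z$ gives $\ddt\ln\hat y=\frac{\hat x}{1+\hat x}\dot\ell+O(1/N)$. Adding the first and third equations of \eqref{eq:rates}, we obtain
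\[
\pi\,\big(1+(1+\hat x)^{-1/2}\big)=\Big(1+\frac{\hat x}{1+\hat x}\Big)\dot\ell+1+O(1/N).
\]
This proves statement 1, at every time in $[0,t]$.

Next, $\ddt\ln\hat z=\dot\ell-2\pi\le-(2\phi(\hat x)-1)\dot\ell$. Hence
\[
\ln\frac{\hat z(t)}{\hat z(0)}\le\int_0^{\hat x(0)}(2\phi(x)-1)\frac{dx}x\le3+3\ln\hat x(0).
\]
With $\hat z(0)=\theta^8$ and $\hat x(0)\le N\theta^{-2}$, this gives $\hat z(t)\le e^3N^3\theta^2\le\theta/2$.

On $[1,\infty)$ we have $g\ge1$ and $|g'|\le1$. So \eqref{eq:h} and statement 1 give $\dot h\ge g(1+\hat x)\big(\phi(\hat x)\dot\ell+\frac13\big)$. Since $h(0)=0$ and $\frac12\sqrt x\le g(1+x)\le\sqrt{1+x}$,
\[
h(t)\ge\frac16\int_0^t\sqrt{\hat x}\;-\;2\int_{\min(1,\hat x(t))}^{\hat x(0)}\sqrt{1+x}\,\frac{dx}x .
\]
Statement 3 follows because $\ln\hat x(t)\ge-O(N^4t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
Let $T_0=\ln N/(4a+6)$ and $T_k=e^{T_{k-1}/2}$. We show by induction on $k\le N$ that
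\begin{equation}\label{eq:ind}
w/N\le k+\tfrac14\qquad\text{whenever }t\le T_k\text{ and }t<T^*.
\end{equation}
All times below are smaller than $T^*$.

\emph{The case $k=0$.} As long as $w\le N/4$, equation \eqref{eq:c2} gives $x_j\ge j/2$ for all $j$. By statement 2 of Lemma~\ref{lem:gadget} and continuity, these times are good for all $j$. Then $x_j\le2j$ and $\phi(\hat x_j)=2+O(\theta)$, so $\pi_j\le2\dot\ell_j+2=2\ddt\ln x_j+4$. Integrating the rate of $w$ gives $\ln w\le(2a+3)t+O(1)$. Thus $w=O(\sqrt N)$ up to time $T_0$.

\emph{The step from $k-1$ to $k$.} By \eqref{eq:c2} and the hypothesis, $x_k\ge\frac12$ up to time $T_{k-1}$. As before, these times are good for $k$. Now let $t\in[T_{k-1},T_k]$, and suppose that all of $[0,t]$ is good. Put $J=\int_0^t\sqrt{\hat x_k}$. The intervals $[0,T_0]$ and $[0,T_{k-1}]$ give, respectively,
\[
J\ge T_0\sqrt{\hat x_k(0)/2}\qquad\text{and}\qquad J\ge\sqrt2\,\theta^{-1}\big(e^{T_{k-1}/2}-1\big)\ge N^5T_k .
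\]
By statement 3,
\[
h_k(t)\ge J/6-O(J/T_0+J/N)\ge J/7>\ln(1/\theta).
\]
Together with statement 2, both conditions for being good hold strictly at $t$. By continuity all times up to $T_k$ are good for $k$. Then $z_k\le\theta^3$, and \eqref{eq:c2} gives \eqref{eq:ind}.

For $k=N$ we have shown $z_N\le\theta^3$, so $T^*>T_N$ by Lemma~\ref{lem:mult}. On $[0,T_N]$ we get $\tr X\ge r\ge M/2\ge R\cdot\opt$ from \eqref{eq:opt1}. Finally $T_0\ge8$ for large $N$, which implies $T_k/4\ge2^{T_{k-1}/4}$ for all $k\ge1$. Hence $T_N\ge\tow(N)$.
\end{proof}

\section{Logarithmic Ansatz}\label{sec:log}

For the logarithmic mean, the central path argument of \cite{SV,ABB} goes through without any commutativity assumption.

\begin{theorem}\label{thm:log}
For every $X_0\succ0$, the logarithmic ansatz has a positive definite solution on $[0,\infty)$. It satisfies \eqref{eq:res}, and $\tr(CX(t))\le(1+\varepsilon)\opt$ for all $0<\varepsilon\le1$ and $t\ge6\varepsilon^{-1}\ln K$.
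\end{theorem}

\begin{proof}
Recall that $C=I$. Let $X^*$ be optimal and put $W_t=(1-e^{-t})X^*+e^{-t}X_0\succ0$. Let $X(t)$ minimize the strictly convex, coercive function
\[
\Psi_t(X)=(t-1)\tr X+\ip X{\ln X-\ln X_0}
\]
over $\{X\succeq0:\cA X=\cA W_t\}$. At a singular point the derivative of $\Psi_t$ towards $W_t$ is $-\infty$. Hence $X(t)\succ0$, and
\[
\ln X(t)-\ln X_0+tI=\cA^Ty(t)
\]
for some $y(t)$. We have $X(0)=X_0$, and $X,y$ are smooth by the implicit function theorem. Differentiating gives $\dot X=G^{\log}_X[\cA^T\dot y]-X$ and $\cA\dot X=b-\cA X$. This is \eqref{eq:dyn}.

Let $t\ge6\varepsilon^{-1}\ln K$ and $v=\tr X(t)$, and assume $v\ge\opt$. Klein's inequality $\ip X{\ln X-\ln X_0}\ge\tr X\ln(\tr X/\tr X_0)$ gives $\Psi_t(X(t))\ge(t-2\ln K)v$. On the other hand, $\Psi_t(X^*)\le(t-1+\ln K)\opt$ and $e^{-t}\Psi_t(X_0)\le te^{-t}K\opt\le\opt$. By convexity, $\Psi_t(W_t)\le(t+\ln K)\opt$. Therefore
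\[
\frac v\opt\le1+\frac{3\ln K}{t-2\ln K}\le1+\varepsilon.\qedhere
\]
\end{proof}

\section{All Other Conductances}\label{sec:other}

In this section $N$ is a large multiple of $8$, and implied constants depend only on $G$ and $R$.

\begin{theorem}\label{thm:other}
Fix an admissible $G\ne G^{\log}$ and an integer $R\ge2$. For all large $N$ there is a positive SDP with $n=N^4+8N+7$, $C=I$ and rational data of encoding length $n^{O(1)}$, in which $I$ is feasible and $\opt\ge\frac12$, such that the following holds. The dynamic started at $I$ exists on $[0,2^{N/8}]$ and satisfies $\tr X(t)\ge\frac R2\,\opt$ there.
\end{theorem}

The instance has a profitable variable $z$ and a single $2\times2$ block $Z$. Each time $Z$ goes around a certain loop, $\ln z$ is set back. The rest of the instance is an LP that drives $Z$ around this loop. It does so by computing $(1+i\omega t/2^N)^{2^N}\approx e^{i\omega t}$ with $N$ squarings.

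\subsection{A Loop with Nonzero Circulation}

For $\zeta=\xi+i\eta$ let $S(\zeta)=\left(\begin{smallmatrix}\xi&\eta\\ \eta&-\xi\end{smallmatrix}\right)$, and let $\sigma=S(1)$. For $2\times2$ matrices $Z\succ0$ define
\[
\Omega_Z=G_Z^{-1}-D\ln(Z).
\]
This operator is self-adjoint, locally Lipschitz in $Z$, and homogeneous of degree $-1$. By Lemma~\ref{lem:mean} it annihilates every matrix that commutes with $Z$. In particular $\Omega_Z[\sigma]=0$ for diagonal $Z$. So for $Z$ of bounded condition number,
\begin{equation}\label{eq:omega}
\Omega_Z[I]=0,\qquad\|\Omega_Z\|=O(1/\|Z\|),\qquad\|\Omega_Z[\sigma]\|=O(|Z_{12}|/\|Z\|^2).
\end{equation}

\begin{lemma}\label{lem:loop}
There are a rational matrix $Z_0$ and a rational real-linear map $B$ from $\mathbb C$ to traceless symmetric matrices such that $Z_0+B(w)\succ0$ for $|w|\le2$, and the function
\[
\Gamma(\vartheta)=\ip\sigma{\Omega_{Z_0+B(e^{i\vartheta})}[B(ie^{i\vartheta})]}
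\]
has mean $\gamma>0$ on $[0,2\pi]$.
\end{lemma}

\begin{proof}
Consider the disc $Z=I+S(re^{i\vartheta})$, $r<1$. Here $dZ=S(e^{i\vartheta})\,dr+rS(ie^{i\vartheta})\,d\vartheta$. The first term commutes with $Z$, and the second is off-diagonal in the eigenbasis of $Z$. Thus
\[
\ip\sigma{\Omega_Z[dZ]}=\psi(r)\,d(\cos\vartheta),\qquad
\psi(r)=\frac{2r}{m(1+r,1-r)}-\frac{2r}{m_{\log}(1+r,1-r)} .
\]
The function $\psi$ is locally Lipschitz and $\psi(0)=0$. It is not identically zero, since $m\ne m_{\log}$. So the exterior derivative $\psi'(r)\,dr\wedge d(\cos\vartheta)$ is nonzero at one of its Lebesgue points. By Green's theorem, the form has nonzero integral over all small circles around that point. Make the center and radius of one such circle rational by a small perturbation, and orient it so that the integral is positive.
\end{proof}

\subsection{The Instance}

Set
\[
a=N^3,\quad M=N^4,\quad T=\omega=2^{N/8},\quad h=2^{1-N}\omega,\quad\delta=4^{-N},\quad\tau=\delta^{8N},\quad\kappa=\lceil2R/\gamma\rceil\,a/\omega .
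\]
We describe the constraints through free parameters $u,z,s\in\mathbb R$ and $w_1,\dots,w_N\in\mathbb C$. Abbreviate
\[
\beta=(u+z)/2,\qquad w_0=1-\beta+is,\qquad\mu_k=\delta^k+(1-\delta^k)\beta .
\]
The diagonal blocks of $X$ are the following affine functions of the parameters.
\begin{itemize}
\item \textbf{Main part:} the scalars $u$, $z$ and $x_1=1+a(1+z-2u)$, and $M$ copies of $x_0=\frac{1+u}2-\frac RN(z-1)$.
\item \textbf{Clock:} the scalars $1+s$ and $1-(1+h)s$.
\item \textbf{Gates:} two gates on each level $k=1,\dots,N$. A gate consists of the four scalars
\[
x^{\alpha\alpha'}=\mu_k+\delta^k(\alpha f+\alpha'g+\alpha\alpha'q),\qquad\alpha,\alpha'\in\{+,-\}.
\]
With $w_{k-1}=\xi+i\eta$, the triple $(f,g,q)$ is $\big(\frac{\xi+\eta}{10},\frac{\xi-\eta}{10},\frac{\operatorname{Re}w_k}{100}\big)$ for one gate and $\big(\frac\xi5,\frac\eta{10},\frac{\operatorname{Im}w_k}{100}\big)$ for the other.
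\item \textbf{Matrix block:} $Z=\beta I+\kappa(z-u)\sigma+\tau\big((1-\beta)Z_0+B(w_N)\big)$.
\end{itemize}
Gaussian elimination turns this into block diagonal constraints of polynomial encoding length. The choice $u=z=1$, $s=w_1=\dots=w_N=0$ gives $X=I$. Changing it to $u=0$, $z=1+N/(2R)$ gives a feasible point with $x_0=0$. Every feasible point has $x_0+z\ge\frac12$. Hence
\begin{equation}\label{eq:opt2}
\tfrac12\le\opt\le M/(2R)+O(N^3)\le M/R .
\end{equation}

Along the trajectory, $G_X^{-1}\dot X+I=P$ is orthogonal to the kernel of $\cA$. Pairing it with $\dot X$ gives $\ip{\dot X}{G_X^{-1}\dot X}=-\tr\dot X$. By Cauchy--Schwarz and $G_X[I]=X$, it follows that
\begin{equation}\label{eq:energy}
\ip{\dot X}{G_X^{-1}\dot X}\le\tr X\le n .
\end{equation}
Let $\partial$ be the derivative with respect to any one real parameter. Pairing with $\partial X$ and integrating gives
\begin{equation}\label{eq:int}
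\ip{\partial X}{\ln X+tI}+\ip{\partial Z}\Theta=0,\qquad\text{where }\Theta(t)=\int_0^t\Omega_Z[\dot Z].
\end{equation}
By \eqref{eq:omega}, $\tr\Theta=0$. Put $\Delta=\kappa\ip\sigma\Theta$.

Let $t^*\le T$ be maximal such that on $[0,t^*)$ the solution exists and
\begin{equation}\label{eq:boot}
\beta<2,\qquad|w_k|<2\quad(0\le k\le N),\qquad Rat-\Delta<\tfrac12a\ln a .
\end{equation}
We work on this interval. There the gate entries of level $k$ lie in $[\frac12\mu_k,\frac32\mu_k]$, and both eigenvalues of $Z$ are within constant factors of $\beta+\tau$. By \eqref{eq:energy}, $\|\dot Z\|=O(\sqrt{n\|Z\|})$. So $G_Z^{-1}\dot Z$ and $\dot\Theta$ are $O(\sqrt{n/\tau})$. Since $T\sqrt{n\tau}\le\tau^{1/3}$,
\begin{equation}\label{eq:back}
\tau\Theta,\quad\tau(\ln Z+\Theta)\quad\text{and their time derivatives are }O(\tau^{1/3}).
\end{equation}

\subsection{The Oscillator}

\begin{lemma}\label{lem:osc}
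On $[0,t^*)$ we have $s=O(2^{-3N/4})$ and $|w_k|\le1+O(2^{-N/2})$. Whenever $\beta\le\sqrt\tau$, we moreover have
\[
|w_k|=1+O(2^{-N/2}),\qquad\dot w_k=i\,2^{k-N}\omega\,w_k\big(1+O(2^{-N/2})\big)\qquad(0\le k\le N).
\]
\end{lemma}

\begin{proof}
Let $\nu_k=\delta^k/\mu_k$. Then $1/\nu_k=1+\beta(\delta^{-k}-1)$, so $1\ge\nu_1\ge\dots\ge\nu_N\ge\delta^N/2$. For a gate on level $k$ put $\rho=\ln\frac{x^{++}x^{--}}{x^{+-}x^{-+}}$. Expanding $x^{++}x^{--}-x^{+-}x^{-+}$ gives the identity
\begin{equation}\label{eq:gate}
q-\nu_kfg=\frac{x^{+-}x^{-+}}{4\mu_k^2}\cdot\frac{e^\rho-1}{\nu_k}.
\end{equation}
Apply \eqref{eq:int} to the parameter $q$ of this gate. The gate itself contributes $\delta^k\rho$.

If $k<N$, the other terms come from level $k+1$, and their coefficients sum to zero within each gate. So $\rho$ is $\delta$ times a fixed linear combination, with bounded coefficients, of the eight numbers $\ln(x/\mu_{k+1})=O(\nu_{k+1})$. If $k=N$, the other term comes from $Z$. It is $O(\tau^{1/3})$ by \eqref{eq:back}, because $B$ is traceless. In both cases $\rho=O(\delta\nu_k)$, and \eqref{eq:gate} gives
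\begin{equation}\label{eq:square}
w_k=\nu_kw_{k-1}^2+e_k,\qquad e_k=O(\delta).
\end{equation}
In the same way, \eqref{eq:int} for the parameter $s$ reads
\begin{equation}\label{eq:clock}
\ln(1+s)-(1+h)\ln\big(1-(1+h)s\big)=ht+e_0,\qquad e_0=O(\delta),
\end{equation}
where $e_0$ comes from level $1$. The derivative of the left side in $s$ is at least $\frac12$, and near $0$ it is $2+O(h+|s|)$. Hence $s=O(hT)=O(2^{-3N/4})$.

Now $|w_0|^2\le1+s^2$, and \eqref{eq:square} gives $\ln^+|w_k|\le2\ln^+|w_{k-1}|+O(\delta)$. Therefore $\ln^+|w_k|=O(2^N(s^2+\delta))=O(2^{-N/2})$.

Suppose $\beta\le\sqrt\tau$. By \eqref{eq:energy}, $\dot\beta=O(\sqrt{n\beta})$. So $\beta$, $\dot\beta$, $1-\nu_k$ and $\dot\nu_k$ are all $O(\delta)$. The same recursion now bounds $\ln|w_k|$ from both sides.

Let $V=\max_{0\le k\le N}|\dot w_k|$. Every normalized gate entry $x/\mu_k$ has derivative $O(1+V)$. Differentiating the expressions for $\rho$ and $e_0$, and using \eqref{eq:back} on level $N$, we get $\dot e_k=O(\delta(1+V))$ for all $k\ge0$. Thus \eqref{eq:clock} and \eqref{eq:square} give
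\[
\frac{\dot w_0}{w_0}=\frac{ih}2\big(1+O(2^{-N/2})\big)+O(\delta(1+V)),\qquad
\frac{\dot w_k}{w_k}=2\,\frac{\dot w_{k-1}}{w_{k-1}}+O(\delta(1+V)).
\]
So $\dot w_k/w_k=i2^{k-N}\omega(1+O(2^{-N/2}))+O(2^k\delta(1+V))$. Taking the maximum over $k$ shows $V=O(\omega)$, and the last claim follows.
\end{proof}

\begin{lemma}\label{lem:pump}
On $[0,t^*)$ we have $\dot\Delta=O(a)$. If $\beta\le\tau^4$ throughout $[t_1,t_2]$, then
\[
\Delta(t_2)-\Delta(t_1)\ge Ra(t_2-t_1)-1 .
\]
\end{lemma}

\begin{proof}
Suppose $\beta\ge\sqrt\tau$. Since $Z_{12}=O(\tau)$, the last bound in \eqref{eq:omega} gives $\dot\Delta=\kappa\ip{\Omega_Z[\sigma]}{\dot Z}=O(\kappa\sqrt n)=O(a)$.

Suppose $\beta\le\sqrt\tau$. Write $\dot X=D+D'$ with $D=\dot u\,\partial_uX+\dot z\,\partial_zX$, and let $d=|\dot u|+|\dot z|$. The matrix $D$ vanishes on the clock and is $O(d)$ on the gates and on $Z$. The matrix $G_X^{-1}D'$ vanishes on the main part. By Lemma~\ref{lem:osc} it is $O(2^{k-N}\omega)$ on level $k$ and $O(\omega)$ on $Z$. As $\cA D=0$,
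\[
\frac{d^2}{2\beta}\le\frac{\dot u^2}u+\frac{\dot z^2}z\le\ip D{G_X^{-1}D}=-\tr D-\ip D{G_X^{-1}D'}=O(n+\omega)\,d .
\]
So $d=O(\omega\beta)$ and $\|\dot Z\|=O(\omega(\beta+\tau))$. Hence $\dot\Delta=O(\kappa\omega)=O(a)$.

Finally suppose $\beta\le\tau^4$. Then $Z/\tau=Z_0+B(w_N)+o(1)$ and $\dot Z/\tau=B(\dot w_N)+o(1)$, uniformly as $N\to\infty$. Let $\vartheta$ be a continuous argument of $w_N$. Lemma~\ref{lem:osc} and the homogeneity of $\Omega$ give
\[
\dot\vartheta=\omega(1+o(1)),\qquad\dot\Delta=\kappa\dot\vartheta\,\big(\Gamma(\vartheta)+o(1)\big).
\]
Integrating, $\Delta(t_2)-\Delta(t_1)\ge\kappa\omega(\gamma-o(1))(t_2-t_1)-O(\kappa)$. The claim follows from $\kappa\omega\gamma\ge2Ra$ and $\kappa=o(1)$.
\end{proof}

\subsection{Soundness and Convergence Time}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Equation \eqref{eq:int} for the parameters $z$ and $u$ reads
\begin{align}
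\ln z+t&=Ra(\ln x_0+t)-a(\ln x_1+t)-\Delta-E_z,\label{eq:z}\\
\ln u+t&=-\tfrac M2(\ln x_0+t)+2a(\ln x_1+t)+\Delta-E_u.\label{eq:u}
\end{align}
Here
\[
E_z=\sum_{\text{gate entries }x}\partial_zx\,(\ln x+t)+\ip{\partial_zZ}{\ln Z+tI}-\tfrac\tau2\ip{Z_0}\Theta,
\]
and $E_u$ is the same expression with $\partial_u$. For both parameters, $0\le\partial x\le1$ and $0\preceq\partial Z\preceq I$. The gate entries and the eigenvalues of $Z$ are at least a constant times $\tau$. With \eqref{eq:back} we get
\[
E_z,\,E_u\ge-O(N\ln(1/\tau))=-O(a).
\]

By \eqref{eq:energy}, $x_0\le n/M=1+o(1)$ and $x_1\le n$. If $x_1\ge a/2$, then \eqref{eq:z} and \eqref{eq:boot} give $\ln z\le-\frac12a\ln a+O(a)$. Since $\ln(1/\tau)=O(N^2)$,
\begin{equation}\label{eq:hide}
x_1\ge a/2\quad\Longrightarrow\quad z\le\tau^4 .
\end{equation}
If $x_1<a/2$, then $z<2u$. So $z\le\max(2u,\tau^4)$ at all times, and consequently
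\begin{equation}\label{eq:x0}
x_0\ge\tfrac12+\big(\tfrac12-\tfrac{2R}N\big)u\ge\tfrac12 .
\end{equation}
This also gives $u\le1+o(1)$ and $\beta\le\frac32+o(1)$.

Let $t\ge1$. Then $\ln x_0+t\ge t/4$, and $\Delta=O(at)$ by Lemma~\ref{lem:pump}. So \eqref{eq:u} gives $\ln u\le-Mt/8+O(at\ln n)$, and hence $u\le\tau^4$. It follows that $x_1\ge a/2$, and $z\le\tau^4$ by \eqref{eq:hide}. The second part of Lemma~\ref{lem:pump} therefore applies from time $1$ on, and the first part covers the times before. We conclude that $Rat-\Delta\le O(a)$ on $[0,t^*)$.

Together with Lemma~\ref{lem:osc}, all inequalities in \eqref{eq:boot} hold on $[0,t^*)$ with a uniform margin. It remains to exclude an approach to the boundary of the cone. The clock, the gates, $Z$ and $x_0$ stay away from it. By \eqref{eq:z}, the sum $\ln z+a\ln x_1$ is bounded on $[0,t^*)$. Both terms are bounded above, so both are bounded. By \eqref{eq:u}, so is $\ln u$.

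The solution thus extends beyond $t^*$, and maximality forces $t^*=T$. By \eqref{eq:x0} and \eqref{eq:opt2}, $\tr X\ge M/2\ge\frac R2\opt$ on $[0,T]$.
\end{proof}

\section{Consequences for Algorithms}\label{sec:alg}

\paragraph{Discretization} The vanilla solver of \cite{GKKMS} takes Euler steps along the first ansatz. On a compact time interval these iterates converge to the trajectory as the step size tends to zero. So all sufficiently fine discretizations inherit both lower bounds. We make no claim about coarse steps, or about the modified solver of \cite{GKKMS}, which discards small eigenvalues.

\paragraph{Factorized methods} Write $X=UU^T$ with $U$ square, as in the method of Burer and Monteiro \cite{BM}. On feasible points the first ansatz lifts to $\dot U=\frac12(P-I)U$. This is the Riemannian gradient flow of $\frac14\|U\|_F^2$ on $\{\cA(UU^T)=b\}$. By Theorem~\ref{thm:other}, this flow can need time $2^{\Omega(n^{1/4})}$ for a constant-factor approximation, even from $U=I$.

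\paragraph{Structured problems} Our bounds are worst-case. They leave open whether the first ansatz is fast on the MaxCut relaxation, where it performed well in the experiments of \cite{GKKMS}.

\begin{thebibliography}{99}
\bibitem{NYT} T. Nakagaki, H. Yamada, and \'A. T\'oth, ``Maze-solving by an amoeboid organism,'' \emph{Nature}, vol. 407, 2000.
\bibitem{TKN} A. Tero, R. Kobayashi, and T. Nakagaki, ``A mathematical model for adaptive transport network in path finding by true slime mold,'' \emph{J. Theor. Biol.}, vol. 244, 2007.
\bibitem{JZ} A. Johannson and J. Zou, ``A slime mold solver for linear programming problems,'' in \emph{Computability in Europe}, 2012.
\bibitem{SV} D. Straszak and N. K. Vishnoi, ``On a natural dynamics for linear programming,'' arXiv:1511.07020.
\bibitem{GKKMS} Y. Gao, H. Kamkari, A. Karrenbauer, K. Mehlhorn, and M. Sharifi, ``Physarum inspired dynamics to solve semi-definite programs,'' arXiv preprint, 2021.
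\bibitem{ABB} F. Alvarez, J. Bolte, and O. Brahic, ``Hessian Riemannian gradient flows in convex programming,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{PST} D. Pavlov, B. Sturmfels, and S. Telen, ``Gibbs manifolds,'' arXiv:2211.15490.
\bibitem{Lin} M. Lindsey, ``Fast randomized entropically regularized semidefinite programming,'' arXiv:2303.12133.
\bibitem{HP} F. Hiai and D. Petz, ``Riemannian metrics on positive definite matrices related to means,'' \emph{Linear Algebra Appl.}, vol. 430, 2009.
\bibitem{GS} M. R. Grasselli and R. F. Streater, ``On the uniqueness of the Chentsov metric in quantum information geometry,'' \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, vol. 4, 2001.
\bibitem{BKPPV} A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis, ``Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback,'' arXiv:2605.26373.
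\bibitem{SFJ} A. Soleymani, G. Farina, and P. Jaillet, ``Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader,'' arXiv:2609.09466.
\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, ``Log-barrier interior point methods are not strongly polynomial,'' arXiv:1708.01544.
\bibitem{Du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh, ``Gradient descent can take exponential time to escape saddle points,'' in \emph{NeurIPS}, 2017.
\bibitem{LLL} Z. Li, Y. Luo, and K. Lyu, ``Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning,'' in \emph{ICLR}, 2021.
\bibitem{BM} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol. 95, 2003.
\end{thebibliography}

\end{document}
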